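# OPERATIONS PRESERVING JOINT CONVEXITY: CLASSIFICATION AND A COMMON SUBDIFFERENTIAL CALCULUS RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the operations on lower semicontinuous convex functions in finite dimensions that preserve convexity and lower semicontinuity jointly with one real parameter. No monotonicity, continuity, or invariance is assumed. On each class of proper data with a common recession function, such an operation is a countable supremum of affine functions plus finite nonnegative combinations of minima of linearly tilted data.

A similar representation, with coefficients depending on the domains of the conjugates of the data, holds for arbitrary families on locally convex spaces, provided that parameters in all locally convex spaces are allowed. It gives one qualification-free formula for the subdifferential of the result. For real-valued continuous operations on finitely many functions in finite dimensions we obtain an exact rule. We also describe the operations that preserve joint convexity alone, and the local operations on finitely many continuous convex functions.

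**Key words.** convexity-preserving operation, convex subdifferential, pointwise supremum function, calculus rules, automatic continuity

**AMS subject classifications.** 52A41, 49J52, 26B25, 90C25

## 1. Introduction

Subdifferential calculus has been built one operation at a time. Sums, maxima, compositions, and integrals each have their own theorem expressing the subgradients of the result through the data. In this paper we ask what all convexity-preserving operations look like, and whether a single rule covers them.

The classical rules of Moreau–Rockafellar, Dubovitskii–Milyutin, and Valadier need continuity assumptions (see [23], [25]). Hiriart-Urruty and Phelps [13] removed these for sums. For proper lower semicontinuous (lsc) convex functions they proved
$$\partial(f+g)(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f(z)+\partial_\varepsilon g(z)\big).$$
Hantoute, López, and Zălinescu [12] did the same for an arbitrary supremum $\varphi=\sup_{t\in T}f_t$. Under the closedness criterion $\operatorname{cl}\varphi=\sup_t\operatorname{cl}f_t$ they obtained
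$$\partial\varphi(z)=\bigcap_{L,\ \varepsilon>0}\operatorname{cl}\Big(\operatorname{co}\bigcup_{t:\,f_t(z)\ge\varphi(z)-\varepsilon}\partial_\varepsilon f_t(z)+\mathrm N_{L\cap\operatorname{dom}\varphi}(z)\Big),$$
where $L$ runs over the finite-dimensional subspaces containing $z$ and $\mathrm N$ is the normal cone. They deduced the sum rule from this formula and proposed suprema as the common source of calculus rules.

Their result has been refined in [17], [7], [18], [4], and general composite functions are treated in [3], [24]. All these works concern an operation of a prescribed form, so they leave open how far the supremum approach reaches. Consider, for example, the marginal
$$y\mapsto-\log\int e^{-f(y,\xi)}\,d\gamma(\xi),\tag{1}$$
which is convex for log-concave $\gamma$ by Prékopa's theorem [19]. It depends concavely on $f$ and does not look like a supremum. The associated probability functions have been differentiated by other methods, under Slater-type and growth assumptions [11].

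Sums, suprema, and (1) share one feature: when the data depend on a parameter in a jointly convex and lsc way, so does the result. We take this as our hypothesis, and we pursue two aims.

The first aim is to describe all such operations. In finite dimensions one real parameter suffices to force, on each class of proper functions $f$ with a common recession function, a formula
$$\Phi f(y)=\sup_{n\in\mathbb N}\Big\{\langle y_n^*,y\rangle-c_n+\sum_{i=1}^{k_n}\lambda_{ni}\min_x\big[f(x)-\langle p_{ni},x\rangle\big]\Big\},\qquad\lambda_{ni}\ge0.\tag{2}$$
Together with its converse, this is a complete classification (Theorem 4). Thus, class by class, the elementary operations of convex analysis generate every operation with the above property, and the last step is always a supremum. A version of (2) holds for arbitrary families on locally convex spaces if parameters in locally convex spaces are allowed (Theorem 3).

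The second aim is the calculus. Theorem 8 expresses the subdifferential of the result of any of these operations through $\varepsilon$-subdifferentials of the data. For proper lsc data it needs no further assumption. For convex data with proper lsc hulls it needs only the direct analogue of the criterion of [12]. The operation enters through one convex function, its *symbol*, which depends on the data only through the domains of their conjugates.

Earlier classifications of operations on convex sets or functions assume order isomorphism, continuity, additivity, or covariance [1], [9], [10], [14], [22]. We know of none based on preservation of convexity alone. Testing an operation with auxiliary variables is modelled on complete positivity [5], and studying concave functionals of convex bodies through support functions is classical [16]. The main new point is that a single real parameter forces lower semicontinuity with respect to all the values of the conjugates at once (Lemmas 1 and 2). Fenchel duality then applies.

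Section 2 fixes the definitions. Section 3 contains the representation and the classification. It also treats operations that need not preserve lower semicontinuity (Theorem 6) and local operations, for which no parameter is needed (Theorem 7). Section 4 gives the subdifferential formula, its forms for suprema, sums, and (1), and an exact rule for continuous operations in finite dimensions (Theorem 11).

## 2. Notation and preliminary facts

All spaces are real, separated, and locally convex, and duals carry the weak\* topology. We write $\Gamma(X)$ for the set of proper lsc convex functions on $X$, and $\bar\Gamma(X):=\Gamma(X)\cup\{+\infty\}$. The lsc hull, conjugate, and recession function of $f$ are $\operatorname{cl}f$, $f^*$, and $f^\infty$. If $f(x)\in\mathbb R$ and $\varepsilon\ge0$, then
$$p\in\partial_\varepsilon f(x)\iff f(x)+f^*(p)\le\langle p,x\rangle+\varepsilon.\tag{3}$$
The space $\mathbb R^J$ has the product topology and the coordinatewise order. Its dual is the space $\mathbb R^{(J)}$ of finitely supported families.

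We use the following facts.

**(F1)** Each $f\in\bar\Gamma(X)$ is the supremum of its continuous affine minorants. If $h$ is convex and $h^*$ is proper, then $h^{**}=\operatorname{cl}h$ [25, section 2.3].

**(F2)** On a separable metrizable space, the supremum of a family of continuous functions equals the supremum of a countable subfamily. This is the Lindelöf property of the strict hypograph.

In finite dimensions put $D(f):=\operatorname{ri}(\operatorname{dom}f^*)$ for $f\in\Gamma(X)$.

**(F3)** The function $f^\infty$ is the support function of $D(f)$, so $f^\infty=g^\infty$ if and only if $D(f)=D(g)$. The conjugate $f^*$ is continuous on $D(f)$, and $f=\sup_{p\in D(f)}(p-f^*(p))$. For $p\in D(f)$ the function $f-p$ attains its minimum $-f^*(p)$ [20, Thms. 10.1, 13.3, 23.4, 23.5, Cor. 12.2.2].

**(F4)** Let $K\in\Gamma(X\times Z)$ with $X,Z$ finite-dimensional. Every proper section $K(\cdot,z)$ has recession function $K^\infty(\cdot,0)$. If $K^\infty(d,0)\le0$ always implies $K^\infty(-d,0)\le0$, then $z\mapsto\inf_xK(x,z)$ belongs to $\Gamma(Z)$ [20, Thms. 8.5, 9.2].

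Fix a nonempty set $T$ and spaces $X_t$ ($t\in T$) and $Y$. An *operation* is any map
$$\Phi:\prod_{t\in T}\bar\Gamma(X_t)\to\bar\Gamma(Y).$$
Its arguments $f=(f_t)$ are called *data*, and they are *proper* if every $f_t$ is proper. The operation is *strict* if $\Phi f\equiv+\infty$ whenever some $f_t\equiv+\infty$. It is *$Z$-preserving* if
$$(y,z)\mapsto\Phi\big((F_t(\cdot,z))_{t\in T}\big)(y)\quad\text{belongs to }\bar\Gamma(Y\times Z)$$
for every choice of $F_t\in\bar\Gamma(X_t\times Z)$. We call $\Phi$ *admissible* if one of the following holds.

**(H1)** $\Phi$ is $Z$-preserving for every locally convex space $Z$.

**(H2)** $\Phi$ is $\mathbb R$-preserving, $T$ is at most countable, each $X_t$ is separable and metrizable, and $Y$ is metrizable.

Let $B=(B_t)$ be a family of nonempty sets $B_t\subset X_t^*$, and put $J=J_B:=\{(t,p)\mid t\in T,\ p\in B_t\}$. Each $b\in\mathbb R^J$ defines data $f^b$, and we record the action of $\Phi$ on them:
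$$f_t^b(x):=\sup_{p\in B_t}\{\langle p,x\rangle-b_{t,p}\},\qquad V_B(y,b):=\Phi(f^b)(y).$$
The *symbol* of $\Phi$ relative to $B$ is the convex function
$$c_B(y^*,\lambda):=\sup_{y\in Y,\ b\in\mathbb R^J}\Big\{\langle y^*,y\rangle-\sum_{j\in J}\lambda_jb_j-V_B(y,b)\Big\},\qquad y^*\in Y^*,\ \lambda\in\mathbb R_+^{(J)}.\tag{4}$$
We call $B$ a *frame* for proper data $f$ if $B_t\subset\operatorname{dom}f_t^*$ and $f_t=\sup_{p\in B_t}(p-f_t^*(p))$ for all $t$. The choice $B_t=\operatorname{dom}f_t^*$ is always a frame. In finite dimensions, (F3) shows that any dense subsets $B_t$ of $D(f_t)$ form a frame.

## 3. The structure of operations preserving joint convexity

We first show that (2) cannot be expected without the parameter.

*Example* 1. For $f\in\bar\Gamma(\mathbb R)$ let $\Phi f(y):=(1-y)f(0)+yf(1)$ if $y\in[1/4,3/4]$, and $\Phi f(y):=+\infty$ otherwise. Then $\Phi f\in\bar\Gamma(\mathbb R)$. The family $F(x,s)=(x-s)^2$ is sent to $s^2-2ys+y$, which is not convex in $(y,s)$. All sections of $F$ have the same recession function, and $\min_x[F(x,s)-px]$ is affine in $s$. Hence $\Phi$ has no representation (2) on their class.

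The next two lemmas extract the consequences of one real parameter.

**LEMMA 1.** *If $\Phi$ is $\mathbb R$-preserving, then for every $B$ the function $V_B$ is convex, nonincreasing in $b$, and sequentially lsc.*

*Proof.* Let $I$ be a closed interval, and let $\beta_j:I\to\mathbb R$, $j\in J$, be concave and upper semicontinuous. Put $F_t(x,s):=f_t^{\beta(s)}(x)$ for $s\in I$, and $F_t(x,s):=+\infty$ otherwise. Then $F_t\in\bar\Gamma(X_t\times\mathbb R)$, and so
$$(y,s)\mapsto V_B(y,\beta(s))\quad\text{is convex and lsc on }Y\times I.\tag{5}$$
Taking $\beta$ affine shows that $V_B$ is convex. If $b\le b'$, take $\beta(s):=b'-|s|(b'-b)$. Then $\beta(0)=b'$ and $\beta(\pm1)=b$, so (5) gives $V_B(y,b')\le V_B(y,b)$.

Now let $(y_n,b^n)\to(y,b)$. For $j\in J$ and $\delta>0$ the number
$$L_j(\delta):=\sup_{n\ge1}\,n\max\{b_j^n-b_j-\delta,\,0\}$$
is finite, because only finitely many terms are nonzero. Define
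$$\beta_j(s):=b_j+\inf_{\delta>0}\{\delta+L_j(\delta)s\},\qquad s\in[0,1].$$
This function is real-valued, concave, and upper semicontinuous. It satisfies $\beta_j(0)=b_j$ and $\beta_j(1/n)\ge b_j^n$ for all $n$. By (5) and monotonicity,
$$V_B(y,b)\le\liminf_nV_B(y_n,\beta(1/n))\le\liminf_nV_B(y_n,b^n).\qquad\square$$

**LEMMA 2.** *If $\Phi$ is admissible, then $V_B\in\bar\Gamma(Y\times\mathbb R^J)$ for every $B$.*

*Proof.* Under (H1) take $Z=\mathbb R^J$ and $F_t(x,b)=f_t^b(x)$.

Assume (H2). By Lemma 1 only lower semicontinuity remains to be proved. By (F2), for each $b\in\mathbb R^J$ there is a countable set $N(b)\subset J$ such that, for all $t$, the supremum defining $f^b_t$ may be restricted to $(t,p)\in N(b)$.

Let $(y,b)$ lie in the closure of $\{V_B\le\alpha\}$, where $\alpha\in\mathbb R$. Put $b^0:=b$. We choose $(y_n,b^n)\in\{V_B\le\alpha\}$ inductively, enumerating $N(b^k)=\{j_{k,l}\mid l\in\mathbb N\}$ as soon as $b^k$ is chosen, so that
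$$\operatorname{dist}(y_n,y)\le1/n,\qquad|b_j^n-b_j|\le1/n\quad\text{for }j=j_{k,l},\ k<n,\ l\le n.$$
This is possible because each step involves finitely many coordinates.

The set $J':=\bigcup_{k\ge0}N(b^k)$ equals $J_{B'}$ for a family $B'$ of nonempty sets. We have $b^n|_{J'}\to b|_{J'}$, and $b^n$ and $b^n|_{J'}$ define the same data for every $n\ge0$. Lemma 1 applied to $B'$ gives
$$V_B(y,b)=V_{B'}(y,b|_{J'})\le\liminf_nV_{B'}(y_n,b^n|_{J'})=\liminf_nV_B(y_n,b^n)\le\alpha.\qquad\square$$

**THEOREM 3.** *Let $\Phi$ be admissible. For all proper data $f$, every frame $B$ for $f$, and every $y\in Y$,*
$$\Phi f(y)=\sup_{y^*\in Y^*,\ \lambda\in\mathbb R_+^{(J)}}\Big\{\langle y^*,y\rangle-c_B(y^*,\lambda)+\sum_{(t,p)\in J}\lambda_{t,p}\inf_x\big[f_t(x)-\langle p,x\rangle\big]\Big\}.\tag{6}$$

*Proof.* If $V_B\equiv+\infty$, then $c_B\equiv-\infty$ and both sides are $+\infty$. Otherwise, by Lemma 2 and (F1), $V_B$ is the supremum of its minorants
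$$(y,b)\mapsto\langle y^*,y\rangle-c-\sum_j\lambda_jb_j,\qquad\lambda\in\mathbb R^{(J)}.\tag{7}$$
Since $V_B$ is somewhere finite and is nonincreasing in $b$, every such minorant has $\lambda\ge0$. For given $(y^*,\lambda)$ the best constant $c$ is $c_B(y^*,\lambda)$. Now evaluate at $b_{t,p}:=f_t^*(p)$, for which $f^b=f$. □

In finite dimensions the frame can be chosen from the recession functions alone, and the representation becomes a characterization.

**THEOREM 4.** *Let $T$ be at most countable, let $Y$ and all $X_t$ be finite-dimensional, and let $\Phi$ be a strict operation. The following are equivalent.*

(i) *$\Phi$ is $\mathbb R$-preserving.*

(ii) *$\Phi$ is $Z$-preserving for every finite-dimensional $Z$.*

(iii) *For each family $D=(D_t)$ of nonempty relatively open convex sets $D_t\subset X_t^*$ there are sequences $y_n^*\in Y^*$, $c_n\in\mathbb R$, and $\lambda^n\in\mathbb R_+^{(J_D)}$, with every $t\in T$ occurring in the support of some $\lambda^n$, such that*
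$$\Phi f(y)=\sup_n\Big\{\langle y_n^*,y\rangle-c_n+\sum_{(t,p)\in J_D}\lambda^n_{t,p}\min_x\big[f_t(x)-\langle p,x\rangle\big]\Big\}\tag{8}$$
*for all $y$ and all proper data with $D(f_t)=D_t$ for every $t$.*

*Moreover, such sequences may be prescribed arbitrarily and independently for the different families $D$.*

*Proof.* The implication (ii)⇒(i) is trivial.

(i)⇒(iii). Choose countable dense sets $B_t\subset D_t$. They form a frame for all the data in question. The space $Y\times\mathbb R^{J_B}$ is separable and metrizable. By the proof of Theorem 3 and (F2), $V_B$ is the supremum of a sequence of functions (7) with $\lambda\ge0$. This gives (8), the minima being attained by (F3).

It remains to see that each $t$ occurs. If $V_B\equiv+\infty$, we may add any countably many functions (7) to the sequence. Otherwise take $(y,b)\in\operatorname{dom}V_B$. Put $F_u(x,s):=f_u^b(x)$ for $u\ne t$, and
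$$F_t(x,s):=f_t^b(x)+1/s\quad(s>0),\qquad F_t(x,s):=+\infty\quad(s\le0).$$
By strictness and lower semicontinuity, $\Phi(F(\cdot,s))(y)\to+\infty$ as $s\downarrow0$. For $s>0$ this value is $V_B(y,b')$, where $b'$ arises from $b$ by lowering each $b_{t,p}$ by $1/s$. Hence some function in the sequence depends on a coordinate $(t,p)$.

(iii)⇒(ii). Let $F_t\in\bar\Gamma(X_t\times Z)$. If some $F_t\equiv+\infty$, the resulting function is identically $+\infty$. Otherwise, by (F3) and (F4), all proper sections of $F_t$ have the same set $D_t:=D(F_t(\cdot,z))$.

Fix $p\in D_t$ and put $K(x,z):=F_t(x,z)-\langle p,x\rangle$. Then
$$K^\infty(d,0)=\sup_{q\in D_t}\langle q-p,d\rangle.$$
If this is nonpositive, then $d$ attains its maximum over the relatively open set $D_t$ at $p$. It is therefore constant on $D_t$, and $K^\infty(-d,0)=0$. By (F4),
$$m_{t,p}(z):=\inf_x\big[F_t(x,z)-\langle p,x\rangle\big]$$
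belongs to $\Gamma(Z)$. Consequently
$$G(y,z):=\sup_n\Big\{\langle y_n^*,y\rangle-c_n+\sum\lambda^n_{t,p}m_{t,p}(z)\Big\}$$
belongs to $\bar\Gamma(Y\times Z)$, each sum being taken over the support of $\lambda^n$. If all sections at $z$ are proper, then $G(y,z)=\Phi(F(\cdot,z))(y)$ by (8). If $F_t(\cdot,z)\equiv+\infty$ for some $t$, both sides are $+\infty$, because $t$ occurs in some $\lambda^n$.

This argument uses no relation between different families $D$, which proves the last assertion. □

When $T$ is a singleton, strictness excludes only constant operations. Indeed, let $\Phi$ be $\mathbb R$-preserving with $\Phi(+\infty)(y_0)<+\infty$. Given $f$, take $F(\cdot,0)=f$ and $F(\cdot,s)\equiv+\infty$ for $s\ne0$. The resulting function in $\Gamma(Y\times\mathbb R)$ is constant on the line $\{y_0\}\times\mathbb R$, hence independent of $s$. Thus $\Phi f=\Phi(+\infty)$.

The representation transfers properties of partial minimization to other operations. As an example, recall Kiselman's minimum principle [15]: if $\Omega\subset\mathbb C^k$ is a ball and $u(w,\zeta)$ is plurisubharmonic on $\Omega\times\mathbb C^n$ and independent of $\operatorname{Im}\zeta$, then $\inf_\zeta u(\cdot,\zeta)$ is plurisubharmonic or identically $-\infty$.

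**COROLLARY 5.** *Let $\Phi:\bar\Gamma(\mathbb R^n)\to\bar\Gamma(\mathbb R^m)$ be $\mathbb R$-preserving, and let $\Omega\subset\mathbb C^k$ be open. Let $f_w$, $w\in\Omega$, be real-valued convex functions with a common recession function, such that $f_w(\operatorname{Re}\zeta)$ is plurisubharmonic in $(w,\zeta)$. If $(w,\upsilon)\mapsto\Phi f_w(\operatorname{Re}\upsilon)$ is real-valued and upper semicontinuous, then it is plurisubharmonic.*

*Proof.* The functions $f_w$ have a common frame. Each infimum in (6) is finite, and is plurisubharmonic in $w$ by Kiselman's principle. An upper semicontinuous supremum of plurisubharmonic functions is plurisubharmonic. □

For marginals of type (1) this conclusion is due to Berndtsson [2]; related interpolation arguments appear in [21].

Infimal convolutions and general marginal functions do not preserve lower semicontinuity. The next theorem covers them, at the price of a final minimization over a large space. Convex functions may now take the value $-\infty$.

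**THEOREM 6.** *Let $\Phi$ assign a function $\Phi f:Y\to\overline{\mathbb R}$ to every family of convex functions $f_t:X_t\to\overline{\mathbb R}$. Suppose that $(y,s)\mapsto\Phi(F(\cdot,s))(y)$ is convex whenever all $F_t:X_t\times\mathbb R\to\overline{\mathbb R}$ are convex. Then there are a locally convex space $W$, indices $t_i\in T$, numbers $\kappa_i>0$, continuous linear maps $A_i:W\to X_{t_i}$, and continuous affine functions $a_i,a_l'$ on $Y\times W$ such that*
$$\Phi f(y)=\inf_{w\in W}\max\Big\{\sup_i\big[\kappa_if_{t_i}(A_iw)+a_i(y,w)\big],\ \sup_la_l'(y,w)\Big\}\tag{9}$$
*whenever no $f_t$ is identically $+\infty$. Conversely, every formula (9) defines a map with the assumed property.*

*Proof.* The converse holds because each step in (9) preserves joint convexity.

For the direct assertion, consider only data with nonempty epigraphs. Let $E$ be the set of all triples $e=(f^e,y_e,\alpha_e)$ with $\alpha_e\in\mathbb R$ and $\Phi f^e(y_e)\le\alpha_e$. We claim that for finitely many weights $w_e>0$ with sum $1$,
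$$\sum_ew_e\operatorname{epi}f_t^e\subset\operatorname{epi}f_t\ \ \text{for all }t\quad\Longrightarrow\quad\Phi f\Big(\sum_ew_ey_e\Big)\le\sum_ew_e\alpha_e.\tag{10}$$
A convex set $C$ of points $(x,r,s)$ defines the convex function $(x,s)\mapsto\inf\{r\mid(x,r,s)\in C\}$. For one weight, use
$$C_t=\operatorname{co}\big[(\operatorname{epi}f^e_t\times\{-1,1\})\cup(\operatorname{epi}f_t\times\{0\})\big].$$
The sections at $s=\pm1$ and $s=0$ are $f^e$ and $f$, which gives (10).

For two weights, use
$$C_t=\operatorname{co}\big[(\operatorname{epi}f_t^e\times\{0\})\cup(\operatorname{epi}f_t^{e'}\times\{1\})\big].$$
The sections at $0$ and $1$ are $f^e$ and $f^{e'}$, and the section at $w_{e'}$ majorizes $f$. So (10) follows from convexity and the case of one weight. The general case follows by induction, since epigraphs have closed vertical sections.

Give $W:=\mathbb R^{(E)}$ its finest locally convex topology. For given $f$ and $y$, minimize $\alpha(w):=\sum_ew_e\alpha_e$ subject to
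$$w\ge0,\qquad\sum_ew_e=1,\qquad\Big\langle y^*,y-\sum_ew_ey_e\Big\rangle\le0\quad(y^*\in Y^*),$$
$$f_t\Big(\sum_ew_ex_e\Big)\le\sum_ew_er_e\qquad\Big(t\in T,\ (x_e,r_e)_{e\in E}\in\prod_{e\in E}\operatorname{epi}f_t^e\Big).$$
By (10), every feasible $w$ has $\alpha(w)\ge\Phi f(y)$. If $\Phi f(y)\le\alpha\in\mathbb R$, then the unit vector at $e=(f,y,\alpha)$ is feasible with value $\alpha$. Hence the optimal value is $\Phi f(y)$.

Write the constraints as inequalities $q(y,w)\le0$. The supremum of $\alpha(w)$ and all the functions $\alpha(w)+nq(y,w)$, $n\ge1$, equals $\alpha(w)$ at feasible points and $+\infty$ elsewhere. This gives (9). □

We end the section with a class of operations for which joint convexity is automatic. It includes all nonlinear differential operators that are defined on every continuous convex function.

**THEOREM 7.** *Let $X\ne\{0\}$, and let $\Phi$ send $k$-tuples of real-valued continuous convex functions on $X$ to real-valued convex functions on $X$. Suppose that $\Phi f(z)=\Phi g(z)$ whenever $f=g$ near $z$. Then*
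$$\Phi f(z)=h(z,f_1(z),\dots,f_k(z))$$
*for a convex function $h:X\times\mathbb R^k\to\mathbb R$ that is nondecreasing in its last $k$ variables.*

*Proof.* Fix $d\in X$ and $e^*\in X^*$ with $\langle e^*,d\rangle=1$. Suppose that $f(z)=g(z)=r$, and put $\ell_t(x):=r_t+M\langle e^*,x-z\rangle$. For $M$ large and all $s\in\,]0,1]$, the function $\ell_t$ is strictly above $f_t$ and $g_t$ at $z+sd$, and strictly below them at $z-sd$. With $u_t:=\max\{f_t,\ell_t\}$, locality gives
$$\Phi u(z+sd)=\Phi\ell(z+sd),\qquad\Phi u(z-sd)=\Phi f(z-sd).$$
Real-valued convex functions are continuous on lines, so $\Phi f(z)=\Phi\ell(z)$. Likewise $\Phi g(z)=\Phi\ell(z)$. Thus $h$ is well defined.

Affine data show that $h$ is convex on each line whose direction has a nonzero $X$-component. In particular, $h(\cdot,r)$ is continuous on lines. For $\theta\in\,]0,1[$ and $s>0$ we obtain
$$h(z,(1-\theta)r+\theta r')\le(1-\theta)h(z-\theta sd,r)+\theta h(z+(1-\theta)sd,r').$$
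Letting $s\downarrow0$ gives convexity on the remaining lines.

Finally, if $r\le r'$, the data $r_t+(r_t'-r_t)|\langle e^*,\cdot-z\rangle|/s$ give $2h(z,r)\le h(z+sd,r')+h(z-sd,r')$. Letting $s\downarrow0$ gives $h(z,r)\le h(z,r')$. □

## 4. Subdifferential calculus rules

Let $\Phi$ be admissible, and let $f_t:X_t\to\mathbb R\cup\{+\infty\}$ be convex functions with proper lsc hulls. Let $\varphi:Y\to\overline{\mathbb R}$ be a convex function such that
$$\operatorname{cl}\varphi=\Phi\big((\operatorname{cl}f_t)_{t\in T}\big).\tag{11}$$
For lsc data one simply takes $\varphi=\Phi f$. In general $\varphi$ stands for the result of the operation on the unclosed data. For suprema and sums, (11) is then the criterion used in [12].

Fix a frame $B$ for $(\operatorname{cl}f_t)$ and a point $y$ with $\varphi(y)\in\mathbb R$. A family of nonempty sets $S_t\subset\operatorname{dom}f_t$ is a *carrier* at $y$ if $\Phi g(y)\le\varphi(y)$ for all data $g$ satisfying
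$$g_t\ge\operatorname{cl}f_t\ \text{ on }X_t,\qquad g_t\le f_t\ \text{ on }S_t\qquad(t\in T).$$
A carrier specifies the points at which the operation reads its data. The choice $S_t=\operatorname{dom}f_t$ is always possible, since it forces $g_t=\operatorname{cl}f_t$. For a supremum one may take $S_t=\{y\}$.

Given a carrier and $\eta>0$, let $M_\eta(y)$ be the set of $y^*\in Y^*$ for which there are finitely many distinct pairs $(t_i,p_i)\in J_B$, weights $\lambda_i>0$, points $x_i\in S_{t_i}$, and numbers $\varepsilon_0,\varepsilon_i\ge0$ such that
$$p_i\in\partial_{\varepsilon_i}f_{t_i}(x_i),\qquad\varepsilon_0+\sum_i\lambda_i\varepsilon_i\le\eta,\tag{12}$$
$$\langle y^*,y\rangle-c_B(y^*,\lambda)+\sum_i\lambda_i\big[f_{t_i}(x_i)-\langle p_i,x_i\rangle\big]\ge\varphi(y)-\varepsilon_0.\tag{13}$$
Here $\lambda$ has the value $\lambda_i$ at $(t_i,p_i)$ and vanishes elsewhere. Condition (13) takes the place of the $\varepsilon$-active indices in the supremum formula.

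**THEOREM 8.** *Let $\Phi$ be admissible, let the $f_t$ be convex with proper lsc hulls, and assume* (11). *If $\varphi(y)\in\mathbb R$, then for every frame, every carrier at $y$, and every $\eta\ge0$,*
$$\partial_\eta\varphi(y)=\bigcap_{\varepsilon>0}\operatorname{cl}M_{\eta+\varepsilon}(y).$$
*In particular, $\partial\varphi(y)=\bigcap_{\varepsilon>0}\operatorname{cl}M_\varepsilon(y)$.*

*Proof.* Define the convex function
$$h(y^*):=\inf_{\lambda\in\mathbb R_+^{(J)}}\Big\{c_B(y^*,\lambda)+\sum_{(t,p)\in J}\lambda_{t,p}f_t^*(p)\Big\}.$$
By Theorem 3 and (11), $h^*=\operatorname{cl}\varphi$. This function lies in $\bar\Gamma(Y)$ and is finite at $y$. Hence $\varphi^*=\operatorname{cl}h$ by (F1).

If $y^*\in M_{\eta+\varepsilon}(y)$, then (3), (12), and (13) give
$$\varphi^*(y^*)\le c_B(y^*,\lambda)+\sum_i\lambda_if_{t_i}^*(p_i)\le\langle y^*,y\rangle-\varphi(y)+\eta+\varepsilon.\tag{14}$$
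Thus $M_{\eta+\varepsilon}(y)$ is contained in the closed set $\partial_{\eta+\varepsilon}\varphi(y)$. This proves "$\supset$".

Conversely, let $y^*\in\partial_\eta\varphi(y)$ and $\varepsilon>0$. Since $\varphi^*=\operatorname{cl}h$, the point $y^*$ lies in the closure of the set of $v^*$ with $h(v^*)-\langle v^*,y\rangle+\varphi(y)<\eta+\varepsilon$. It suffices to show that each such $v^*$ belongs to $M_{\eta+\varepsilon}(y)$. Choose $\lambda$, with support $\{(t_i,p_i)\}$, such that
$$\delta:=c_B(v^*,\lambda)+\sum_i\lambda_if_{t_i}^*(p_i)-\langle v^*,y\rangle+\varphi(y)<\eta+\varepsilon.$$

Put $b_{t,p}:=\sup_{x\in S_t}\{\langle p,x\rangle-f_t(x)\}$. These numbers are real and satisfy $b_{t,p}\le f_t^*(p)$. Hence $f_t^b\ge\operatorname{cl}f_t$, and clearly $f_t^b\le f_t$ on $S_t$. The carrier property and (4) yield
$$\varphi(y)\ge V_B(y,b)\ge\langle v^*,y\rangle-c_B(v^*,\lambda)-\sum_i\lambda_ib_{t_i,p_i}.$$
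That is, $\sum_i\lambda_i\big(f_{t_i}^*(p_i)-b_{t_i,p_i}\big)\le\delta$. We can therefore choose $x_i\in S_{t_i}$ so that the numbers
$$\varepsilon_i:=f_{t_i}(x_i)+f_{t_i}^*(p_i)-\langle p_i,x_i\rangle\ge0$$
satisfy $\sum_i\lambda_i\varepsilon_i<\eta+\varepsilon$. The left side of (13), with $v^*$ in place of $y^*$, equals $\varphi(y)-\delta+\sum_i\lambda_i\varepsilon_i$. Taking $\varepsilon_0:=\max\{0,\delta-\sum_i\lambda_i\varepsilon_i\}$ shows that $v^*\in M_{\eta+\varepsilon}(y)$. □

For lsc data on finite-dimensional spaces, take $B_t=D(f_t)$ and $S_t=\operatorname{dom}f_t$. By (F3), the points $x_i$ in the proof can then be chosen with $\varepsilon_i=0$. In this case the formula involves only exact subgradients of the data.

The following rules are known. The first is a weighted form of the supremum rule, of the kind given in [18]. The second is [12, Thm. 13], which extends [13]. We include them to show how a symbol is computed.

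**COROLLARY 9.** *Let all the data below be convex with proper lsc hulls, and let $\varphi(z)\in\mathbb R$.*

(i) *If $\varphi=\sup_tf_t$ and $\operatorname{cl}\varphi=\sup_t\operatorname{cl}f_t$, then*
$$\partial\varphi(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\Big\{\sum_i\lambda_ip_i\ \Big|\ \lambda_i>0,\ \sum_i\lambda_i=1,\ p_i\in\partial_{\varepsilon_i}f_{t_i}(z),\ \sum_i\lambda_i\big(\varepsilon_i+\varphi(z)-f_{t_i}(z)\big)\le\varepsilon\Big\},$$
*all sums being finite.*

(ii) *If $\varphi=f_1+f_2\circ A$, where $A=A_0+a$ is continuous and affine, and $\operatorname{cl}\varphi=\operatorname{cl}f_1+(\operatorname{cl}f_2)\circ A$, then*
$$\partial\varphi(z)=\bigcap_{\varepsilon>0}\operatorname{cl}\big(\partial_\varepsilon f_1(z)+A_0^*\partial_\varepsilon f_2(Az)\big).$$

*Proof.* Both operations satisfy (H1), and both inclusions "$\supset$" are immediate.

(i) Substituting $u_{t,p}=\langle p,y\rangle-b_{t,p}$ in (4) gives
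$$c_B(y^*,\lambda)=\sup_{y,u}\Big\{\Big\langle y^*-\sum_i\lambda_ip_i,\,y\Big\rangle+\sum_j\lambda_ju_j-\sup_ju_j\Big\}.$$
This is $0$ if $\sum_i\lambda_i=1$ and $y^*=\sum_i\lambda_ip_i$, and it is $+\infty$ otherwise. With $S_t=\{z\}$, condition (13) becomes $\sum_i\lambda_if_{t_i}(z)\ge\varphi(z)-\varepsilon_0$. Now apply Theorem 8.

(ii) The analogous substitution shows that $c_B(y^*,\lambda)$ is finite only if the weights attached to each of the two functions sum to $1$ and $y^*=\bar p_1+A_0^*\bar p_2$, where $\bar p_t:=\sum_{t_i=t}\lambda_ip_i$. Take $S_1=\{z\}$ and $S_2=\{Az\}$. Then (12) gives $M_\varepsilon(z)\subset\partial_\varepsilon f_1(z)+A_0^*\partial_\varepsilon f_2(Az)$. □

Next we treat (1). Let $\gamma$ be a probability measure on $\mathbb R^d$ with a log-concave density and with $\int e^{\langle p,\xi\rangle}d\gamma(\xi)<\infty$ for all $p$. Nondegenerate Gaussian measures are examples. For positive weights $\lambda_1,\dots,\lambda_k$ with sum $1$ and vectors $p_1,\dots,p_k\in\mathbb R^d$, put
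$$H(\lambda,p):=\sup_{u\in\mathbb R^k}\Big\{\sum_i\lambda_iu_i+\log\int e^{-\max_i(\langle p_i,\xi\rangle+u_i)}\,d\gamma(\xi)\Big\}.$$
This is a discrete analogue of the functional used for moment measures in [6].

**COROLLARY 10.** *Let $\gamma$ be as above, let $f\in\Gamma(\mathbb R^m\times\mathbb R^d)$, and let $\varphi$ be given by* (1). *If $\varphi(y)\in\mathbb R$, then $\partial\varphi(y)=\bigcap_{\varepsilon>0}\operatorname{cl}Q_\varepsilon$. Here $Q_\varepsilon$ consists of the finite convex combinations $\sum_i\lambda_ia_i$, with positive weights, for which there are distinct pairs $(a_i,p_i)\in\partial_{\varepsilon_i}f(y,\xi_i)$ satisfying*
$$\sum_i\lambda_i\varepsilon_i\le\varepsilon,\qquad\sum_i\lambda_i\big[f(y,\xi_i)-\langle p_i,\xi_i\rangle\big]-H(\lambda,p)\ge\varphi(y)-\varepsilon.$$

*Proof.* Let $F\in\bar\Gamma(\mathbb R^m\times\mathbb R^d\times\mathbb R)$. An affine minorant of $F$ gives an integrable majorant of $e^{-F(y,\cdot,s)}$, locally uniformly in $(y,s)$. So the integral is finite, and it is upper semicontinuous by Fatou's lemma. It is log-concave because marginals of log-concave functions are log-concave [19]. Thus (H2) holds.

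Take $B=\operatorname{dom}f^*$ and substitute $u_{a,p}=\langle a,y\rangle-b_{a,p}$ in (4). Varying $y$, and adding constants to $u$, shows that $c_B(y^*,\lambda)$ is finite only if $y^*=\sum_i\lambda_ia_i$ and $\sum_i\lambda_i=1$.

In that case $c_B(y^*,\lambda)=H(\lambda,p)$. The inequality "$\le$" follows by discarding the pairs outside the support of $\lambda$. For "$\ge$", give those pairs the values $u_{a,p}=-N(1+|p|)$ and let $N\to\infty$, using dominated convergence.

The set $(\{y\}\times\mathbb R^d)\cap\operatorname{dom}f$ is a carrier at $y$. For it we have $M_\varepsilon(y)\subset Q_\varepsilon\subset M_{2\varepsilon}(y)$, and Theorem 8 applies. □

Let $f$ be the indicator function of $\{(y,\xi)\mid g_t(y,\xi)\le0\ \forall t\}$, for any family of jointly convex lsc functions $g_t$. Corollary 10 then describes the subdifferential of $-\log\gamma\{\xi\mid g_t(y,\xi)\le0\ \forall t\}$ wherever this probability is positive. No Slater point or growth condition on the $g_t$ is required.

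Our last result removes both the closure and the $\varepsilon$ for continuous operations. For a family $\mu=(\mu_t)$ of finite positive Borel measures on the spaces $X_t^*$, write $\int g^*d\mu:=\sum_t\int g_t^*\,d\mu_t$.

**THEOREM 11.** *Let $T$ be finite, let all spaces be finite-dimensional, and let $\Phi$ be $\mathbb R$-preserving. Suppose that $\Phi$ sends real-valued data to real-valued functions and is sequentially continuous on such data for pointwise convergence. Put*
$$c(y^*,\mu):=\sup\Big\{\langle y^*,v\rangle-\int g^*d\mu-\Phi g(v)\ \Big|\ v\in Y,\ g\text{ real-valued}\Big\}.$$
*For real-valued data $f$, one has $y^*\in\partial(\Phi f)(y)$ if and only if there is $\mu$ with $\int f^*d\mu<\infty$ and*
$$c(y^*,\mu)+\int f^*d\mu=\langle y^*,y\rangle-\Phi f(y).\tag{15}$$
*If $(S_t)$ is a carrier at $y$ consisting of compact convex sets, then each such $\mu_t$ is concentrated on $\bigcup_{x\in S_t}\partial f_t(x)$.*

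*Proof.* Sufficiency follows by taking $g=f$ in the definition of $c$.

Let $y^*\in\partial(\Phi f)(y)$. Fix Euclidean norms and put $f_t^n:=f_t+|\cdot|^2/n$. The conjugates $(f_t^n)^*$ are finite and increase to $f_t^*$. Moreover, $\Phi f^n\to\Phi f$ locally uniformly [20, Thm. 10.8]. Minimizing $\Phi f^n-y^*+|\cdot-y|^2$ on the unit ball around $y$ gives points $y_n\to y$ and subgradients of $\Phi f^n$ at $y_n$ that tend to $y^*$.

Apply Theorem 8 and (14) to $f^n$, with $B_t=X_t^*$. We obtain $v_n^*\to y^*$, finitely supported measures $\mu^n$, and real numbers $c_n=c_B(v_n^*,\mu^n)$ such that
$$\Phi f^n(y_n)\le\langle v_n^*,y_n\rangle-c_n-\int(f^n)^*d\mu^n+1/n.\tag{16}$$
By (6), for all $v$ and all proper data $g$ with finite conjugates,
$$\Phi g(v)\ge\langle v_n^*,v\rangle-c_n-\int g^*d\mu^n.\tag{17}$$

Take $v=y_n$ in (17) and subtract (16). The choice $g=f^n+1$ shows that the masses of the $\mu^n$ are bounded. The choice $g=\frac12f^n(2\,\cdot)$, for which $g^*=\frac12(f^n)^*$, shows that the integrals $\int(f^n)^*d\mu^n$ are bounded above.

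Now $(f_t^n)^*\ge(f_t^1)^*$, and the latter function is bounded below and superlinear. Hence $(\mu^n)$ is tight, and (16) and (17) show that $(c_n)$ is bounded. Passing to a subsequence, we have $\mu^n\to\mu$ weakly and $c_n\to\bar c$. By uniform integrability, $\int\psi\,d\mu_t^n\to\int\psi\,d\mu_t$ for every continuous $\psi$ that is $o((f_t^1)^*)$ at infinity.

Given real-valued data $g$ and $l\in\mathbb N$, put
$$g_t^l(x):=\max\Big\{g_t(x),\ \sup_{N\in\mathbb N}\big[f_t^1(Nx)/N-C_{t,N}-l\big]\Big\},\qquad C_{t,N}:=\max_{|x|\le N}f_t^1(Nx)/N.$$
These functions are real-valued and decrease to $g_t$. Their conjugates are bounded below, and $(g_t^l)^*\le(f_t^1)^*/N+C_{t,N}+l$ for every $N$. So we may pass to the limit in (17) for the data $g^l$. Since $(g^l)^*\le g^*$, we get
$$\Phi g^l(v)\ge\langle y^*,v\rangle-\bar c-\int g^*d\mu.$$
Letting $l\to\infty$ shows that $c(y^*,\mu)\le\bar c$.

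For fixed $k$ we have $\int(f^k)^*d\mu\le\liminf_n\int(f^n)^*d\mu^n$. Monotone convergence and (16) therefore give $\bar c+\int f^*d\mu\le\langle y^*,y\rangle-\Phi f(y)$. This proves "$\le$" in (15), and "$\ge$" follows from the definition of $c$.

Finally, let $\mu$ satisfy (15) and take $g_t:=f_t+\operatorname{dist}(\cdot,S_t)$. The carrier property and (15) give
$$\Phi f(y)\ge\Phi g(y)\ge\Phi f(y)+\int(f^*-g^*)\,d\mu.$$
Hence $f_t^*(p)=g_t^*(p)<\infty$ for $\mu_t$-almost every $p$. For such $p$, a maximizing sequence of $p-g_t$ has distance to $S_t$ tending to $0$. Any of its cluster points $x\in S_t$ satisfies $p\in\partial f_t(x)$. □

**Concluding remarks.** (1) The countability of $T$ in (H2) cannot be dropped. Let $T$ be uncountable and $X_t=Y=\mathbb R$. Put $\Phi f(y):=\inf_N\sup_{t\notin N}f_t(y)$, where $N$ ranges over the countable subsets of $T$. This operation is $\mathbb R$-preserving. For $B_t=\{0\}$ its symbol is identically $+\infty$, so (6) fails for constant data.

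(2) In Corollaries 9 and 10 the expression for the symbol is the same for all frames. In general, dependence on the recession functions is unavoidable, by the last assertion of Theorem 4. In infinite dimensions we have proved the representation (6), but no converse.

(3) Theorem 8 also gives a qualification-free rule for the maps of Theorem 6 on proper lsc data. The expression $Gf(y,w)$ under the infimum in (9) is an operation satisfying (H1). If $\Phi f(y)\in\mathbb R$, then $y^*\in\partial(\Phi f)(y)$ exactly when, for every $\varepsilon>0$, there is $w$ with $(y^*,0)\in\partial_\varepsilon(Gf)(y,w)$.

(4) Unlike [12], Theorem 8 does not cover data whose lsc hulls are improper.
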